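# Covering all interpretations with few orbits of a bounded in-degree program

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which state transition diagrams can be observed completely from a fixed number $k$ of initial states and can also be realized, up to renaming the states, by normal logic programs of bounded in-degree. For a sufficiently large number $n$ of atoms, they are exactly the disjoint unions of at most $k$ cycles. Every list of at most $k$ cycle lengths with sum $2^n$ occurs, with no auxiliary atoms and with an in-degree that depends only on $k$. Out-degrees are not restricted. In particular, a Boolean network in which each node has a constant number of inputs can run through all $2^n$ states in one cycle, which answers a question of Aracena et al. The construction works for multi-valued networks too.

**Keywords** dynamical systems · Boolean networks · attractors · learning from interpretation transition · reverse engineering · reversible computation

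## 1 Introduction

A normal logic program $P$ defines a dynamical system through its immediate consequence operator $T_P$. In *learning from interpretation transition*, introduced by Inoue, Ribeiro and Sakama [11], the program is reconstructed from transitions of this system. Their completeness theorem implies that every deterministic state transition diagram on $n$ atoms comes from a program. However, identifying that program may take all $2^n$ transitions, and one rule may have to mention all $n$ atoms.

Two proposals in [11] lead to the problem studied here. The first is *learning from basins of attraction* (**LFBA**), in which one prepares a few initial states and follows each orbit to its attractor. The second is to use learning for design, by specifying the shape of a diagram and deriving rules that produce it. In both settings the programs of interest have small *in-degree*, meaning that each atom is regulated by few atoms. We therefore ask which diagrams are covered by a few orbits and also have a program of bounded in-degree.

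The simplest instance is a single cycle through all $2^n$ states. Aracena et al. [3] asked whether this diagram can be realized with bounded in-degree, and proved that it cannot for a restricted class of networks. As far as we know, the question has remained open. The familiar constructions fall just short. The highest bit of a binary counter reads every bit, and a linear feedback shift register of in-degree two misses one state. There is also a parity obstacle. A cycle of length $2^n$ is an odd permutation, whereas every circuit of reversible gates acting on fewer than $n$ bits each is even [17].

We answer the question positively, and solve the problem for every fixed number of orbits. Theorem 1 gives an absolute constant $d_1$ such that, for every $n$, some program of in-degree at most $d_1$ has one attractor containing all $2^n$ states. Theorem 2 realizes any list of at most $k$ attractor lengths with sum $2^n$, with an in-degree $d_k$ depending only on $k$. For fixed $k$ and fixed in-degree, no other diagram covered by $k$ orbits occurs once $n$ is large (Corollary 2). For fixed $k$, our programs have $O(n)$ rules of bounded length. A constant number of atoms are read by all atoms, so the out-degree is unbounded. We do not optimize the constants.

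Section 2 states the problem and shows that transient states force many orbits. Section 3 develops a way to carry out long computations by local rules without leaving any state unvisited. Section 4 overcomes the parity obstacle, and Section 5 controls the lengths of the attractors. Section 6 treats basins of attraction and multi-valued networks. Related work is discussed in Section 7, and open problems in Section 8.

## 2 Logic Programs and State Transition Diagrams

We consider propositional normal logic programs over $n$ atoms. A *rule* has an atom as its head and a conjunction of literals as its body. An interpretation, or *state*, is a set of atoms, identified with a vector in $\{0,1\}^n$. The state $T_P(I)$ consists of the heads of those rules of $P$ whose bodies hold in $I$.

A program has *in-degree at most $d$* if, for each atom, the bodies of the rules with that head together mention at most $d$ atoms. Suppose that each coordinate of a map $F:\{0,1\}^n\to\{0,1\}^n$ depends on at most $d$ coordinates. Writing one rule for each true row of each truth table gives a program $P$ with $T_P=F$, with in-degree at most $d$ and at most $2^dn$ rules. We can thus pass freely between programs and synchronous Boolean networks [10].

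A *diagram* is a finite directed graph with one edge leaving each vertex. A program *realizes* a diagram if the graph with edges $I\to T_P(I)$ is isomorphic to it. The cycles of a diagram are its *attractors*, and the remaining vertices are *transient*. The *basin* of an attractor consists of all vertices whose orbits reach it.

A set of orbits *covers* a diagram if it contains every vertex. Without an inductive bias, observed orbits determine $T_P$ exactly when they cover its diagram, since an unobserved transition could be changed freely. Given such orbits, **LFBA** returns a program with the operator $T_P$ [11].

**Realization of a Diagram**

**Input:** A diagram with $2^n$ vertices that is covered by $k$ orbits.
**Output:** A program over $n$ atoms that realizes it, with in-degree bounded independently of $n$.

*Example 1* The program $\{p\leftarrow\neg q,\ q\leftarrow p\}$ has the single attractor $\emptyset\to\{p\}\to\{p,q\}\to\{q\}\to\emptyset$. The running example of [11], $\{p\leftarrow q,\ q\leftarrow p\wedge r,\ r\leftarrow\neg p\}$, has transient states and is covered by the orbits of $\{p,q,r\}$ and $\{q,r\}$.

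The second kind of behavior does not persist for large $n$. A bound of the following form is given in [3]. We include a short proof, which uses a divisibility argument in the manner of Ax [4].

**Proposition 1** *If $P$ has in-degree at most $d$, where $d\ge1$, and has a transient state, then at least $2^{n/d-1}$ orbits are needed to cover its diagram.*

*Proof* Let $F=T_P$, and let $g\ge1$ be the number of states without a predecessor. Each of them must start an orbit. The function $\nu(y)=|F^{-1}(y)|-1$ satisfies $\sum_y\nu(y)=0$ and $\sum_y|\nu(y)|=2g$. It therefore has a nonzero Fourier coefficient at some nonempty set $S$ of atoms:

$$
0\ne\sum_y\nu(y)\prod_{i\in S}(1-2y_i)=\sum_x\prod_{i\in S}(1-2F_i(x))=\sum_{U\subseteq S}(-2)^{|U|}\sum_x\prod_{i\in U}F_i(x).
$$

The product indexed by $U$ depends on at most $d|U|$ coordinates. Its term is thus divisible by $2^{|U|+\max(0,\,n-d|U|)}$, and this exponent is at least $n/d$. The whole sum has absolute value at most $2g$, so $2g\ge2^{n/d}$. □

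It remains to realize disjoint unions of cycles.

## 3 Inducing Permutations by Local Rules

### 3.1 Local Permutations and First Returns

Let $\Sigma=\{0,\dots,s-1\}$ with $s=16$, so that a letter occupies four atoms. Apart from this encoding, we use only $s\ge11$.

**Definition 1 (local permutation)** A *space* is a set $Q\times\Sigma^m$ with $Q$ finite. The first component of a state is its *control*, and the second is its *tape* of $m$ *cells*. A *slice* consists of all states with a given control, and a *subspace* is a union of slices. A map on the space is *$c$-local* if $|Q|\le c$ and if the new control and each new cell are each determined by the old control and at most $c$ old cells. A permutation is *$c$-bilocal* if both it and its inverse are $c$-local.

We write *local*, *bilocal* and $O(1)$ when the constants are independent of $m$ and of any particular states or sets built into a construction. Locality is preserved by composing $O(1)$ maps. It is also preserved by taking the disjoint union $\sqcup$ of $O(1)$ maps with the same $m$, and by case distinctions on the control and $O(1)$ cells. Products of maps are read from right to left.

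If $|Q|=2^h$, a $c$-local map is the operator of a program with

$$
n=h+4m\ \text{ atoms and in-degree at most }\ h+4c. \tag{1}
$$

Suppose that every cycle of a permutation $M$ meets a set $X$. The *first return map* on $X$ sends $x\in X$ to the next element of $X$ on its cycle. Its cycles correspond one to one to those of $M$.

**Definition 2 (inducible permutation)** A permutation $g$ of a space $X$ is *inducible* if it is the first return map of a bilocal permutation $M$ of a space $X\sqcup X'$, all of whose cycles meet $X$. The *detour* of $x\in X$ is the number of states of $X'$ that $M$ visits between $x$ and $g(x)$.

The condition on the cycles ensures that no auxiliary state is left unvisited. Now let $F$ be a permutation of a space $Y$ containing $X$ as a subspace. To *attach* $g$ to $F$ is to form $F'=MF$ on $Y\sqcup X'$, where each permutation is extended by the identity outside its domain.

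**Proposition 2** *Every cycle of $F'$ meets $Y$, and its first return map on $Y$ is $gF$. The step from $y$ to $gF(y)$ is lengthened by the detour of $F(y)$ if $F(y)\in X$, and is not lengthened otherwise. Cycles of $F$ that miss $X$ are unchanged. If $F$ is local or bilocal, then so is $F'$.*

*Proof* On $X'$, the map $F'$ agrees with $M$, and hence leads to $X$. Let $y\in Y$. If $F(y)\notin X$, then $F'(y)=F(y)$. If $F(y)=x\in X$, then $F'(y)=M(x)$, and the orbit follows $M$ until it returns to $X$ at $g(x)$. Locality is preserved by composition. □

Bilocal permutations are inducible. So is a product of $O(1)$ inducible permutations, since attaching $g_2$ to a permutation that induces $g_1$ gives one that induces $g_2g_1$.

The identity on a slice $A$ is induced by cycling through $A$ and $j$ new slices while keeping the tape fixed. We call this a *delay of length $j$ on $A$*. Attaching it lengthens each cycle $C$ by $j|C\cap A|$. Delays let us raise the number of slices to any desired value without changing the number of cycles.

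### 3.2 Machines

The next definition allows computations that erase information, provided that they stop from every state.

**Definition 3 (computable permutation)** A permutation $f$ of a space $X$ is *computable* if there are a space $Z$ with $O(1)$ slices, two disjoint subspaces $X_{\rm in},X_{\rm out}$ of $Z$ that are copies of $X$, and a map $\mu:Z\setminus X_{\rm out}\to Z$ such that:

1. on each slice, $\mu$ agrees with a bilocal permutation of $Z$;
2. from every state of $Z$, iteration of $\mu$ reaches $X_{\rm out}$;
3. from $x\in X_{\rm in}$, it reaches $f(x)\in X_{\rm out}$.

We make such a machine reversible by walking around its trees of states, following Sipser [16] and Lange, McKenzie and Tapp [14].

**Proposition 3** *If $f$ is computable, then $f\sqcup f^{-1}$ is inducible on two copies of $X$. If $f$ and $g$ are computable, then $fgf^{-1}g^{-1}$ is inducible on $X$.*

*Proof* Regard $\mu(z)$ as the parent of $z$. By condition 2, this makes $Z$ a forest whose set of roots is $X_{\rm out}$. Since $f$ is bijective, each tree contains exactly one state of $X_{\rm in}$.

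Let $\beta_A$ be the bilocal permutation used on a slice $A$ outside $X_{\rm out}$. The only possible child of $z$ in $A$ is $\beta_A^{-1}(z)$. It is a child exactly when it lies in $A$, which can be decided from the control and $O(1)$ cells of $z$. Order the children of each vertex by their slices. Define $M$ on $\{\downarrow,\uparrow\}\times Z$ by

$$
M(\downarrow,z)=\begin{cases}(\downarrow,\text{first child of }z)&\text{if }z\text{ has a child},\\(\uparrow,z)&\text{otherwise},\end{cases}
$$

$$
M(\uparrow,z)=\begin{cases}(\downarrow,z)&\text{if }z\text{ is a root},\\(\downarrow,\text{next sibling of }z)&\text{if there is one},\\(\uparrow,\mu(z))&\text{otherwise}.\end{cases}
$$

This is depth-first traversal, so $M$ is a permutation with one cycle for each tree. All of its tests and moves are local. Its inverse is the same traversal with the arrows and the order of children reversed, so $M$ is bilocal.

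Each cycle meets $\{\downarrow\}\times X_{\rm in}$ once and $\{\downarrow\}\times X_{\rm out}$ once. The first return map on their union exchanges $x$ in the first copy with $f(x)$ in the second. Following it by the exchange of the two copies gives $f\sqcup f^{-1}$.

For the second assertion, take three copies of $X$. The product

$$
(f\sqcup f^{-1}\sqcup{\rm id})(g\sqcup{\rm id}\sqcup g^{-1})(f^{-1}\sqcup f\sqcup{\rm id})(g^{-1}\sqcup{\rm id}\sqcup g)=fgf^{-1}g^{-1}\sqcup{\rm id}\sqcup{\rm id}
$$

is inducible. Follow it by a cyclic shift of the three copies. Every cycle then meets the first copy, and the first return map there is $fgf^{-1}g^{-1}$. □

### 3.3 Scans

Condition 2 of Definition 3 needs care, because a search for an end marker never stops in a state that lacks the marker. We use searches that recolor the cells they pass.

Keep one extra cell $x_0$ in the control, and regard $x_0,x_1,\dots,x_m$ as a ring. The cell currently held in the control is the *current cell*. To move left or right is to rotate the ring, which is a bilocal operation.

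Let $R\subseteq\Sigma$ have at most three letters, and let $\varphi:R\to\Sigma$ and $\psi:\Sigma\to\Sigma$ be maps. Choose a copy $R'=\{a':a\in R\}$ of $R$ inside $\Sigma$, disjoint from $R\cup\varphi(R)$. Also choose a marker outside $R\cup R'$.

**Scan**$(R,\varphi,\psi)$

1. Write the marker in the current cell, and move right.
2. While the current letter is some $a\in R$, replace it by $a'$ and move right.
3. Record the current letter $b$ in the control, replace it by $\psi(b)$, and move left.
4. While the current letter is some $a'\in R'$, replace it by $\varphi(a)$ and move left.

Start at $x_0$, with $\varphi$ and $\psi$ equal to the identity. The scan then restores the tape and its position, and records the first letter outside $R$. If the whole tape lies in $R^m$, it records the marker. This case is detected by scanning twice with different markers. During Step 2, the control can also add up the letters modulo 3.

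For general $\varphi$ and $\psi$, we first test whether the tape lies in $R^m$, and omit $\psi$ if it does. The scan then applies $\varphi$ to the longest prefix over $R$, and $\psi$ to the next letter if there is one. Exchanging left and right gives the same operations on suffixes.

A *routine* is a sequence of $O(1)$ instructions, with $O(1)$ bits of working memory in the control and with forward branches depending on the control. An instruction is a scan, a change of the control, or the application of a fixed permutation of $\Sigma$ to each cell. These permutations may differ from cell to cell.

**Proposition 4** *A permutation carried out by a routine is computable.*

*Proof* Use a space whose control holds the original control, the working memory, the current cell and the position in the routine. Add $X_{\rm in}$, from which one step initializes these data, and $X_{\rm out}$, which the last step enters by discarding the auxiliary data.

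On a fixed slice, a step replaces one known control by another, and then possibly rotates the ring or permutes the letters in each cell. The replacement agrees with a transposition of two controls, so condition 1 holds.

Each repetition of Step 2 of a scan reduces the number of letters from $R$ on the ring. Each repetition of Step 4 reduces the number from $R'$. Hence both loops stop from every state, including states that no proper computation reaches. There are no other loops, so condition 2 holds. Condition 3 is the hypothesis. □

We use the following elementary fact. If $u_1,\dots,u_j$ lie on distinct cycles of a permutation $F$, then $(u_1\,\cdots\,u_j)F$ joins those cycles into one and keeps the others.

**Proposition 5 (Joining cycles)** *Let $F$ be a local permutation, and let $X$ be a subspace that meets exactly $j$ of its cycles, where $j=O(1)$ is odd. There is a local permutation in which these cycles and all newly added states form one cycle, while the other cycles are unchanged. The number of added slices is bounded in terms of $j$ and the number of slices of $X$ alone.*

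*Proof* A routine can test whether the tape equals a fixed word. It subtracts that word cell by cell modulo $s$, scans with $R=\{0\}$, and adds the word back. Given two states $u,v\in X$, it can therefore recognize them. It can then exchange them by adding the difference of their tapes and changing the control. Thus every transposition of $X$ is computable.

Every 3-cycle is a commutator of two transpositions, and is inducible by Proposition 3. Choose three states of $X$ on distinct cycles, and attach a 3-cycle on them. By Proposition 2, this reduces the number of cycles meeting $X$ by two and keeps all other cycles. Do this $(j-1)/2$ times. □

## 4 One Attractor through All States

By Proposition 5, it suffices to find a local permutation with a bounded odd number of cycles. On a space of even size, such a permutation is odd, while the permutations supplied by Proposition 3 are even. We first construct an odd local permutation. It disturbs cells all along the tape, so we then construct a counter that tolerates the disturbance.

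### 4.1 An Odd Local Permutation

Let $m\ge2$. Call $0,1,2$ *digits*, identify them with $\mathbb Z_3$, and call the other letters *walls*. For $(e,x)\in\mathbb Z_3\times\Sigma^m$, put $\bar x_0=0$ and

$$
\bar x_i=\begin{cases}0&\text{if }x_i\text{ is a wall},\\x_1+e&\text{if }i=1\text{ and }x_1\text{ is a digit},\\x_i&\text{if }i\ge2\text{ and }x_i\text{ is a digit}.\end{cases}
$$

Let $\Phi_e(x)$ be the word obtained by keeping all walls and replacing each digit $x_i$ by $x_i-\bar x_{i-1}$, computed in $\mathbb Z_3$. The map $\Phi_e$ is bijective, since $x$ can be recovered from left to right. Define

$$
\Gamma(e,x)=\bigl(e+\bar x_m,\ \Phi_e(x)\bigr). \tag{2}
$$

This map is local. For a word $y$, let $\sigma(y)\in\mathbb Z_3$ be the sum of its longest suffix of digits, and put

$$
\pi_y(e)=\begin{cases}e+\sigma(y)&\text{if }y\text{ contains a wall},\\2e+\sigma(y)&\text{otherwise}.\end{cases} \tag{3}
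$$

**Proposition 6** *If $y=\Phi_e(x)$, then $\Gamma(e,x)=(\pi_y(e),y)$. In particular, $\Gamma$ is a permutation. The permutation $\pi_y$ is odd for exactly $3^m$ words $y$.*

*Proof* The words $x$ and $y$ have the same walls, and the sum $\sigma(y)$ telescopes. If there is a wall, then $\sigma(y)=\bar x_m$. Otherwise

$$
\sigma(y)=x_1+(x_2-x_1-e)+\sum_{i=3}^m(x_i-x_{i-1})=\bar x_m-e.
$$

In both cases $e+\bar x_m=\pi_y(e)$. Hence $\Gamma$ is the composition of the bijections $(e,x)\mapsto(e,\Phi_e(x))$ and $(e,y)\mapsto(\pi_y(e),y)$. The first line of (3) is a rotation of $\mathbb Z_3$, which is even. The second is a transposition, and it applies to the $3^m$ words without walls. □

*Example 2* Let $m=2$. The states $(0,(0,0))$, $(1,(0,1))$ and $(2,(0,2))$ all receive the tape $(0,0)$, with new controls $0$, $2$ and $1$. The states $(e,(3,0))$ are all fixed. Thus the absence of walls changes the sign of the action on the controls, although for large $m$ no rule tests for that absence.

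### 4.2 A Counter That Tolerates the Disturbance

Identify the walls $3,\dots,s-1$, in this order, with $\mathbb Z_{s-3}$. The *pattern* of a word is the set of positions of its walls. The words of one pattern form a product of cyclic groups.

Let $N$ add one in this product, with the carry moving from left to right. Explicitly, $N$ applies $2\mapsto0$ and $s-1\mapsto3$ to the longest prefix over $\{2,s-1\}$, and increases the next letter, if any, by one.

Let $J$ act on $\{0,3\}^m$ as a binary counter, and fix all other words. On $\{0,3\}^m$, it changes the longest prefix of 3's to 0's, and the next letter, if any, to 3. Put $H=JN$. Both $N$ and $J$ are carried out by routines, and therefore so is $H$.

**Proposition 7** *Each of $H$, $H\Phi_0$, $H\Phi_1$ and $H\Phi_2$ is a single cycle on $\Sigma^m$.*

*Proof* We use the standard criterion for triangular maps (compare [2, 13]). Suppose that a map on a product of cyclic groups has the form

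$$
x_i\mapsto x_i+g_i(x_1,\dots,x_{i-1})\qquad(1\le i\le m),
$$

and that the sum of each $g_i$ over all its arguments is 1 in the $i$th group. Then the map is a single cycle. Indeed, by induction it is a single cycle on the first $i-1$ coordinates, and one turn of that cycle adds 1 to the $i$th coordinate.

Fix a pattern, and consider $N\Phi_e$ on the words of that pattern. Let $y=\Phi_e(x)$. Then $g_i$ is the carry determined by $y_1,\dots,y_{i-1}$, with $\bar x_{i-1}$ subtracted if position $i$ holds a digit. This prefix of $y$ is a bijective function of the corresponding prefix of $x$. Hence the carry is 1 for exactly one argument of $g_i$ and is 0 for the others. The term $\bar x_{i-1}$ either vanishes identically or takes the three values equally often, so its sum in $\mathbb Z_3$ is zero.

The criterion shows that $N\Phi_e$ has exactly one cycle for each pattern. The same argument applies to $N$. Finally, $\{0,3\}^m$ contains exactly one word of each pattern, and $J$ permutes these words cyclically. It therefore joins all the cycles. □

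### 4.3 The Construction

**Proposition 8** *For every $m\ge2$, there is a local permutation with tape length $m$ and exactly five cycles.*

*Proof* On $\mathbb Z_3\times\Sigma^m$, define

$$
f(e,y)=\bigl(\pi_y^{-1}(e),\ H(y)\bigr).
$$

Scans from the right with $R=\{0,1,2\}$ find $\sigma(y)$ and decide whether $y$ has a wall. Hence $f$ is computable by Proposition 4, and $f\sqcup f^{-1}$ is inducible by Proposition 3. Attach it to the local permutation $\Gamma\sqcup{\rm id}$. By Proposition 2, the result is local and has as many cycles as $f\Gamma\sqcup f^{-1}$.

Proposition 6 gives $f\Gamma(e,x)=(e,H\Phi_e(x))$. By Proposition 7, this permutation has three cycles.

Under $f$, the tape follows the single cycle of $H$. During one turn, the control undergoes the product of all the $\pi_y^{-1}$, in some order. Exactly $3^m$ factors are odd, so the product is an odd permutation of three elements. It is therefore a transposition and has two cycles. Consequently $f$ and $f^{-1}$ have two cycles each, and the total is five. □

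**Theorem 1 (A single attractor)** *There is a constant $d_1$ such that, for every $n\ge1$, some program over $n$ atoms with in-degree at most $d_1$ has an attractor of length $2^n$.*

*Proof* Apply Proposition 5 to the permutation of Proposition 8, with $X$ equal to the whole space. For every $m\ge2$, this gives a local permutation with one cycle. Its number of slices is at most a constant $B$.

Choose $h$ with $B\le2^h<16B$ and $h\equiv n\pmod4$, and let $m=(n-h)/4$. If $m\ge2$, attach a delay so that there are exactly $2^h$ slices, and apply (1). Otherwise $n<h+8$ is bounded, and any cyclic permutation of $\{0,1\}^n$ has a program of bounded in-degree. □

## 5 Attractors of Prescribed Lengths

Cutting the cycle of Theorem 1 at chosen states does not give prescribed lengths, because the operation that makes the cut adds detours of its own. We cancel those detours by performing one operation twice, with the roles of two cycles exchanged.

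### 5.1 Long Attractors

**Proposition 9** *For every integer $t$ with $0\le t<s^m$, there is a set $S\subseteq\Sigma^m$ of size $t$ whose membership can be decided by a routine that restores the tape.*

*Proof* Write $t=\sum_{i=1}^m t_is^{m-i}$ with $0\le t_i<s$. Let $S$ consist of the nonzero words whose first nonzero letter $x_i$ satisfies $x_i\le t_i$. Then $|S|=t$.

Scanning with $R=\{0\}$ rejects the zero word and otherwise records $b=x_i$. Choose a nonzero letter $b^*\ne b$. Exchange $b$ and $b^*$ in every cell $j$ with $b\le t_j$, scan again, and undo the exchange. The first nonzero letter has changed exactly when $b\le t_i$. □

**Proposition 10** *There is a constant $a$ with the following property. For every $m\ge2$ and every integer $r\ge as^m$, there is a permutation with tape length $m$, at most $r/s^m+a$ slices, and exactly two cycles. The first cycle has length $r$, and each cycle contains a whole slice. The permutation is bilocal, with a constant depending only on an upper bound for $r/s^m$.*

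*Proof* Start with a bilocal permutation that induces $H\sqcup H^{-1}$ on two slices $A_1,A_2$. It has two cycles, the first containing $A_1$ and the second containing $A_2$. Let $r_0=O(s^m)$ be the length of the first.

For a set $S$ from Proposition 9, define $g_S$ on $\{1,2,3\}\times\Sigma^m$ as follows. It keeps the tape $x$, and acts on the control by $(1\,3)$ if $x\in S$ and by $(2\,3)$ otherwise. Then $(2\,3)g_S$ applies a fixed 3-cycle to the control when $x\in S$, and does nothing otherwise. It is the commutator of two computable permutations, each of which applies a fixed transposition when $x\in S$. Hence $g_S$ is inducible. Using delays, we may assume that the inducing permutation $M_S$ has exactly $c$ extra slices, where $c$ is a constant independent of $S$.

Add a slice $A_3$ of fixed points, and attach $g_S$ on $A_1,A_2,A_3$. The state of $A_3$ with tape $x$ joins the first cycle if $x\in S$, and the second otherwise. There are still two cycles. By Proposition 2, the first is lengthened by

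$$
\alpha=|S|+\sum_x{\rm detour}(1,x)+\sum_{x\in S}{\rm detour}(3,x),
$$

and the second by

$$
\beta=s^m-|S|+\sum_x{\rm detour}(2,x)+\sum_{x\notin S}{\rm detour}(3,x).
$$

Every new state is counted once, so $\alpha+\beta=(c+1)s^m$.

Now add another slice $A_4$ of fixed points. Attach $g_S$ again, using a new copy of $M_S$, with $A_2,A_1,A_4$ in the roles of $1,2,3$. This time the first cycle is lengthened by $\beta$. Its length is now $r_0+(c+1)s^m$, whatever $S$ is.

Finally, attach a delay of length 1 on $A_3$ and a delay of length $j\ge0$ on $A_1$. The first cycle then has length

$$
r_0+(c+1+j)s^m+|S|.
$$

If $a$ is large enough, we can choose $j\le r/s^m$ and $|S|<s^m$ so that this equals $r$. There are $j+O(1)$ slices, and the two cycles still contain $A_1$ and $A_2$. Every operation used preserves bilocality. □

### 5.2 Short Attractors

A short cycle is built on a shorter tape. We must then add the missing cells without creating many copies of it.

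**Proposition 11** *For every $m\ge2$ and $1\le r<as^m$, there is a local permutation with tape length $m$ and exactly four cycles, one of which has length $r$. Some subspace misses this cycle and meets the other three. The constants do not depend on $r$.*

*Proof* If $r<as^2$, let $m'=0$, and let $T$ permute $r+1$ controls as an $r$-cycle and a fixed point. Otherwise choose $m'$ with $2\le m'<m$ and $as^{m'}\le r<as^{m'+1}$, and take $T$ from Proposition 10 with tape length $m'$. In both cases $T$ is bilocal with an absolute constant. It has two cycles, the first of length $r$ and the second containing a slice $A$.

Let $j=m-m'\ge1$. Define a local map $L$ on $\{\downarrow,\uparrow\}\times\Sigma^j$ by

$$
L(\downarrow,z)=\begin{cases}(\downarrow,(0,z_1,\dots,z_{j-1}))&\text{if }z_j=0,\\(\uparrow,z)&\text{otherwise},\end{cases}
$$

$$
L(\uparrow,z)=\begin{cases}(\downarrow,(z_1+1,z_2,\dots,z_j))&\text{if }z_1<s-1,\\(\uparrow,(z_2,\dots,z_j,0))&\text{otherwise}.\end{cases}
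$$

The state $p=(\downarrow,0^j)$ is fixed. To follow the other states, consider the tree with root $0^j$ in which the parent of $z\ne0^j$ is $(z_2,\dots,z_j,0)$. Starting from $(\uparrow,0^j)$, the map $L$ traverses this tree depth first. It visits both states of every nonroot vertex and returns to $(\uparrow,0^j)$. Thus $L$ has exactly one other cycle, which contains $s^j$ states marked $\uparrow$ and $s^j-1$ states marked $\downarrow$.

On the product of the two spaces, apply $L$ to the second component. Apply $T$ to the first component when the old mark is $\downarrow$, and $T^{-1}$ when it is $\uparrow$. This is a local permutation with tape length $m$.

Over $p$, it acts as $T$, which gives two cycles, one of length $r$. One turn of the other cycle of $L$ applies $T^{-1}$ in total, which gives two more cycles. The required subspace consists of the states whose first component lies in $A$ or whose mark is $\uparrow$. □

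### 5.3 The Classification

**Theorem 2 (Prescribed attractors)** *For every $k$ there is a constant $d_k$ with the following property. For every $n$ and every list of at most $k$ positive integers with sum $2^n$, some program over $n$ atoms with in-degree at most $d_k$ has exactly these attractor lengths.*

*Proof* It suffices to treat lists $\ell_1,\dots,\ell_k$ with exactly $k$ entries, since we can then take the maximum of finitely many bounds. Let $\ell_k$ be the largest entry, so that $\ell_k\ge2^n/k$.

Let $B$ be a constant depending on $k$, to be fixed below. Choose $h$ with $B\le2^h<16B$ and $h\equiv n\pmod4$, and put $m=(n-h)/4$. If $m<2$, then $n$ is bounded in terms of $k$, and any permutation with the required cycles will do. Assume $m\ge2$.

For each $i<k$, construct a permutation with tape length $m$ and a cycle of length $\ell_i$. Use Proposition 10 if $\ell_i\ge as^m$, and Proposition 11 otherwise. Call its other cycles *spare*. In either case there are at most $\ell_i/s^m+O(1)$ slices. There is also a subspace with $O(1)$ slices that meets exactly the spare cycles. These two constants are absolute.

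Take the disjoint union of these permutations. Add one or two copies of the permutation of Proposition 8, and declare all their cycles spare. Choose the number of copies so that the total number of spare cycles is odd. This total is at most $3k+10$.

Let $X$ be the union of the subspaces just mentioned and the added copies. It has $O(k)$ slices and meets exactly the spare cycles. By Proposition 5, we can join the spare cycles while keeping the cycles of lengths $\ell_1,\dots,\ell_{k-1}$. The number of slices is now at most

$$
\sum_{i<k}\frac{\ell_i}{s^m}+c_k\le\Bigl(1-\frac1k\Bigr)2^h+c_k,
$$

where $c_k$ depends on $k$ but not on $B$. Fix $B\ge kc_k$. Then there are at most $2^h$ slices. Attach a delay on a slice of $X$ to make their number exactly $2^h$.

The space now has $2^n$ states and $k$ cycles, so the last cycle has length $\ell_k$. Since $\ell_i/s^m<16B$ for every $i$, all locality constants depend only on $k$. The theorem follows from (1). □

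The case of at most two cycles already determines all possible periods.

**Corollary 1** *For every $n$ and every $\ell$ with $1\le\ell\le2^n$, some program over $n$ atoms with in-degree at most $d_2$ has an attractor of length $\ell$.*

We can now solve the problem of Section 2.

**Corollary 2 (Classification)** *Let $d\ge d_k$ and $n>d(1+\log_2k)$. A diagram with $2^n$ vertices that is covered by $k$ orbits is realized by a program of in-degree at most $d$ if and only if it has no transient vertex.*

*Proof* Without transient vertices, the diagram is a union of at most $k$ cycles, and Theorem 2 applies. With a transient vertex, a realization would give $k\ge2^{n/d-1}>k$ by Proposition 1. □

The in-degree cannot be bounded uniformly over all $k$ and $n$. A map of in-degree at most $d$ that moves some state moves at least $2^{n-d-1}$ states, because whether a given atom changes depends on at most $d+1$ atoms. A diagram consisting of one 2-cycle and $2^n-2$ fixed points therefore needs $d\ge n-2$ (see also [3]).

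## 6 Variations

### 6.1 Basins of Attraction

A specification of a robust system may prescribe how many states lead to each attractor. This is possible whenever each nonempty transient part is a fixed fraction of the state space or more.

**Theorem 3** *For every $k$ and $\varepsilon>0$ there is a constant $d$ with the following property. Let $\ell_1,\dots,\ell_k\ge1$ and $t_1,\dots,t_k\ge0$ be integers with $\sum_i(\ell_i+t_i)=2^n$, where each $t_i$ is either zero or at least $\varepsilon2^n$. Then some program over $n$ atoms with in-degree at most $d$ has exactly $k$ attractors, the $i$th of length $\ell_i$ and with a basin of size $\ell_i+t_i$.*

*Proof* Apply the construction of Theorem 2 to the list of all $\ell_i$ and all nonzero $t_i$, with $B\ge a/\varepsilon$ in addition. Bounded values of $n$ are again immediate. Each nonzero $t_i$ is at least $as^m$. Its cycle thus comes from Proposition 10 or is the last cycle, which contains $X$. In both cases it contains a whole slice.

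On this slice, replace the map by a constant map whose value lies on the cycle assigned to $\ell_i$. The resulting map is local. All $t_i$ states of the broken cycle become transient and lead to that attractor. □

### 6.2 Multi-Valued Networks

Theorems 1–3 hold for networks whose nodes take $q$ values, for every fixed $q\ge2$. One replaces $2^n$ by $q^n$ and lets the constants depend on $q$.

To see this, choose $b$ with $s=q^b\ge11$, and store each letter in $b$ nodes. Propositions 2–11 hold for this alphabet with the same proofs. In particular, the count of five cycles does not depend on the parity of $s$. In the proofs of the theorems, write $n=h+bm$ with $B\le q^h<sB$, and raise the number of slices to $q^h$.

## 7 Related Work

### 7.1 Learning from Orbits

Inoue, Ribeiro and Sakama [11] measure the input of **LFBA** by the number of attractors. For exact identification without a bias, one orbit per attractor suffices when $T_P$ is a permutation. Proposition 1 shows that all other programs of bounded in-degree need exponentially many orbits. Theorem 2 shows that the favorable case imposes no further condition on the lengths of a fixed number of attractors.

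These statements concern the number of initial states. The orbits still contain $2^n$ transitions in total. If the learner knows a constant bound on the in-degree, then $O(\log n)$ transitions from independent random states suffice with high probability [1].

### 7.2 Networks of Bounded Degree

The closest work is that of Aracena et al. [3], who study diagrams of networks of bounded in-degree up to isomorphism. They bound the number of fixed points and the size of the image. They realize a cycle of length $2^n-1$ together with a fixed point with in-degree two. They also exclude a single full cycle for networks that become acyclic after deleting one node, and leave the general case open. Theorem 1 and Section 6.2 settle that case for every alphabet. Just and Enciso [12] obtain cycles of length at least $c^n$, for each $c<2$, under further restrictions on the network.

### 7.3 Counters and Reversible Computation

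A binary feedback shift register of full period needs a feedback function that reads every bit [9]. In the bit-probe model, Raskin [15] uses parity to show that a binary counter through all states needs linearly many reads for some increment. Chakraborty et al. [7] achieve logarithmically many adaptive reads over odd alphabets. That model counts the reads of a whole update, whereas in-degree counts the inputs of each atom, so Theorem 1 is consistent with Raskin's bound. Callard and Salo [6] analyze a reversible Turing machine whose configurations on a cyclic ternary tape fall into a bounded number of cycles.

Several of our tools are classical. Tree traversal comes from [14, 16], computation by commutators from [5], cycle joining from the theory of shift registers [9], and the triangular criterion from work such as [2, 13]. The map $\Gamma$ resembles Daemen's map $\chi$ [8] in being a local permutation whose inverse is not local. The steps specific to this paper are the use of $\Gamma$ to change parity, the absorption of its effect on the tape into a counter, and the cancellation of detours that gives exact lengths.

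## 8 Conclusion and Future Work

For fixed $k$ and large $n$, we have characterized the diagrams covered by $k$ orbits that have programs of bounded in-degree:

- Transient states cannot occur.
- Every union of at most $k$ cycles on $2^n$ states does occur, without auxiliary atoms.
- In particular, $O(n)$ rules of bounded length can generate all $2^n$ interpretations in a single orbit.

Three questions remain open. The first is the least possible value of $d_1$. The second is whether one in-degree serves for every $k$, once $n$ is sufficiently large in terms of $k$. The third is whether the out-degree can be bounded too. Our programs let every atom read the control, and removing this feature would bring the construction closer to cellular automata whose rules vary from cell to cell.
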